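# Regression between latent variables from ranks: minimax rates for ordinary smooth errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two standardized latent variables are each measured by three indicators with independent additive errors of unknown bounded densities. Every indicator is recorded on an unknown increasing scale, and only the ranks of the data are used. Suppose that the latent variables are bounded, that two errors in each triple are ordinary smooth of order $\beta\ge1$, and that the third is integrable and has a smooth positive right tail. We show that expectations of sufficiently smooth functions of the latent variables can be estimated at the rate $n^{-1/2}$. If the regression function has smoothness $p>\beta+1/2$ and the design is supported on an interval, with a density bounded away from zero and infinity there, a rank estimate converges uniformly at the rate $(\log n/n)^{p/(2p+2\beta+1)}$. For arbitrary bounded designs and sufficiently large $p$, a rank estimate has expected squared $L_2$ error of order $n^{-1/2}$. Both regression rates are minimax, and neither improves if the scales and the error distributions are known. Under moment and support conditions we also prove a consistency result which covers normal errors and nonsmooth regression functions.

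*Key words and phrases:* Common factor analysis, latent variables, ranks, nonparametric regression, minimax rate of convergence.

*AMS classification:* Primary 62G08; secondary 62G20, 62H25.

## 1 Introduction

Nonparametric regression describes the influence of a random variable $Z_1$ on a square integrable random variable $Z_2$ through the function $m(z)=\mathbf E\{Z_2\mid Z_1=z\}$. If $\mu$ is the distribution of $Z_1$, then predicting with an estimate $m_n$ in place of $m$ increases the mean squared error by

$$\int|m_n-m|^2\,d\mu ,$$

the $L_2$ error. When a sample of $(Z_1,Z_2)$ is available, consistency and optimal rates are classical; see Györfi et al. (2002).

Abilities and attitudes, however, are seen only through noisy indicators. Kohler, Müller and Walk (2014), continuing the work of Kelava et al. (2017), considered a common factor model in which each latent variable $Z$ has at least three indicators $a_jZ+\epsilon_j$ with independent errors of unknown distribution. They estimated $m$ consistently for subgaussian variables with nonvanishing characteristic function, and they asked for the minimax rates of convergence.

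That model assumes that each indicator is recorded on a scale which is linear in the latent variable. For a test score there is seldom a reason to prefer one increasing rescaling to another, and the choice can change the conclusions of a study (Bond and Lang (2013)). For nonlinear regression the difficulty is acute, since curvature of $m$ may be confused with curvature of the scale. We therefore study the model

$$X^{(j)}=\Lambda_j(V^{(j)}),\qquad V^{(j)}=\begin{cases}Z_1+\epsilon_j,&j=1,2,3,\\ Z_2+\epsilon_j,&j=4,5,6,\end{cases}\tag{1}$$

where $\Lambda_1,\dots,\Lambda_6$ are arbitrary unknown strictly increasing functions. They absorb intercepts and positive loadings. Further indicators can be ignored. As usual in factor analysis, $Z_1$ and $Z_2$ have mean zero and variance one.

The main result is that, for bounded latent variables, the ordinary smooth errors specified in Section 2 and sufficiently smooth $m$, *the ranks of the data give the same minimax rate as is available when all scales and all error distributions are known.* Under the same conditions, and with no assumption on $m$, the moments of $(Z_1,Z_2)$ can be estimated from ranks at the parametric rate.

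With known scales and a known error distribution, optimal regression rates go back to Fan and Truong (1993). For unknown errors and known scales, repeated measurements give identification (Kotlarski (1967)). Rates in that setting were derived by Li and Vuong (1998), Schennach (2004) and Comte and Kappus (2015). Delaigle, Hall and Meister (2008) reach the known-error rates for symmetric errors and sufficiently smooth targets. Capitao-Miniconi, Gassiat and Lehéricy (2024) obtain logarithmic minimax rates for a compactly supported density under very weak conditions on the errors. Grønneberg and Irmer (2024) study nonparametric regression on factor scores. All these papers use linear measurement equations.

For nonlinear measurements, Hu and Schennach (2008) proved identification by diagonalizing an operator, and they estimate by sieve maximum likelihood. Evdokimov (2011) identifies nonlinear panel and transformation models, including models with three periods and time-varying structural functions. These are the closest predecessors of the present paper, and we do not claim identifiability of (1) as a new phenomenon. Parametric versions of (1) are the factor copulas of Oh and Patton (2017). When the regressor is observed, an unknown transformation can be estimated at the parametric rate (Horowitz (1996), Chiappori, Komunjer and Kristensen (2015)). We know of no earlier polynomial rate in (1) with nonparametric scales, errors and latent distribution.

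Our proof compares two models which fit the same ranks. We deconvolve the first indicator in one model and the third indicator in the other. This gives a kind of signed coupling of the two latent variables. The second indicator forces the coupling onto a curve, and additivity forces that curve to be the diagonal. Each step has an error linear in the distance between the models, and no regularity of the $\Lambda_j$ is needed. The roles of the three indicators follow Hu and Schennach (2008). The use of divided differences is familiar from operator perturbation theory (Birman and Solomyak (2003)).

### 1.1 Notation

For $p=k+\alpha$ with $k\in\mathbb N_0$ and $0<\alpha\le1$, the norm $\|g\|_{C^p}$ is the largest of the supremum norms of the derivatives of order at most $k$ and the $\alpha$-Hölder constants of those of order $k$. We write $\hat u(t)=\int e^{-itx}u(x)\,dx$. The length of an interval $I$ is $|I|$. A *box* is a product of six intervals, bounded or not. For probability measures on $\mathbb R^6$ put

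$$d_1(P,P')=\sup_R|P(R)-P'(R)|,\qquad d_2(P,P')=\sup_R\big|\sqrt{P(R)}-\sqrt{P'(R)}\big|,$$

where $R$ runs over all boxes. The empirical distribution of $v=(v_1,\dots,v_n)$ is $P_v$. In the results on rates, the constants $c,C>0$ and those implied by $O(\cdot)$ depend only on the parameters $B,L,\beta,p$ below. They may change from line to line.

### 1.2 Outline

Section 2 contains the assumptions and the estimates, Section 3 the results and Section 4 the proofs.

## 2 Definition of the estimates

Fix $B\ge2$, $L\ge1$ and $\beta\ge1$, and put

$$q=\lfloor\beta\rfloor+2,\qquad K=3q+5.$$

We use the following assumptions on (1).

**A1)** $(Z_1,Z_2),\epsilon_1,\dots,\epsilon_6$ are independent. Both $Z_1$ and $Z_2$ have mean zero and variance one, and each $\epsilon_j$ has a density $f_j\le L$.

**A2)** $|Z_1|\le B$ and $|Z_2|\le B$.

**A3)** For $j\in\{1,3,4,6\}$, the characteristic function $\varphi_j$ of $\epsilon_j$ is continuously differentiable, has no zeros, and satisfies
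$$|1/\varphi_j(t)|+(1+|t|)\,|(1/\varphi_j)'(t)|\le L(1+|t|)^\beta\qquad(t\in\mathbb R).$$

**A4)** For $j\in\{2,5\}$ we have $\mathbf E|\epsilon_j|\le L$. On $[1,\infty)$, the density $f_j$ has $K$ continuous derivatives bounded by $L$, and $f_j(x)\ge e^{-Lx^2}$.

The errors need not be centred, symmetric or identically distributed. For suitable $L$, Laplace errors ($\beta=2$) and gamma errors of shape $\beta$ satisfy both A3) and A4). Normal and logistic errors satisfy A4) but not A3).

A *model* is $\theta=(\nu,f_1,\dots,f_6)$, where $\nu$ is the distribution of $(Z_1,Z_2)$. We write $P_\theta$ for the distribution of $V=(V^{(1)},\dots,V^{(6)})$. We consider three classes.

- $\Theta$ consists of the models satisfying A1)–A4).
- $\Theta(p)$ consists of the models in $\Theta$ whose regression function has a version with $\|m\|_{C^p(\mathbb R)}\le L$. We fix such a version for each model.
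- $\Theta^*(p)$ consists of the models in $\Theta(p)$ for which the support of $\mu$ is an interval $I_\mu$, and $\mu$ has a density with values in $[1/L,L]$ on $I_\mu$.

Let $X_1,\dots,X_n$ be independent copies of $X=(X^{(1)},\dots,X^{(6)})$, where $n\ge2$. Almost surely there are no ties. Call $v\in(\mathbb R^6)^n$ *compatible* if it has the same ranks as the data in each of the six coordinates.

Given a class $\Theta'$ and $i\in\{1,2\}$, minimize

$$d_i(P_{\theta'},P_v)\quad\text{over }\theta'\in\Theta'\text{ and compatible }v,\tag{2}$$

up to an error $1/n$. We call the resulting model the *$d_i$-estimate over $\Theta'$*. Its latent distribution and regression function are denoted by $\nu_n$ and $m_n$. We make one choice for each of the finitely many rank patterns, so the estimates are measurable functions of the ranks. The idea of optimizing over an artificial sample is taken from Kelava et al. (2017) and Kohler, Müller and Walk (2014), who apply it to the latent values.

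For consistency without prior bounds we use a variant. Let $\Theta_k$ consist of the models which satisfy A1) with $L=k$ and

$$\mathbf E|Z_r|^{2+1/k}\le k\quad(r=1,2),\qquad \mathbf Ee^{|\epsilon_j|/k}\le k\quad(j=1,\dots,6).$$

Let $\mathcal A_{n,k}$ be the set of $\theta'\in\Theta_k$ with $d_1(P_{\theta'},P_v)\le n^{-1/3}$ for some compatible $v$. Let $k_n$ be the least $k$ for which this set is nonempty. If there is none, put $\bar m_n=0$.

Otherwise choose one of the latent distributions $\bar\nu_n$ occurring in $\mathcal A_{n,k_n}$. Let $D_n$ be the diameter of the set of these distributions in the Wasserstein distance $W_1$, and put $M_n=\min\{n,D_n^{-1/4}\}$. Define $\bar m_n$ by minimizing

$$\int|g(z_1)-T_{M_n}z_2|^2\,d\bar\nu_n\tag{3}$$

over all $g$ whose supremum norm and Lipschitz constant are at most $M_n$. Here $T_M$ denotes truncation to $[-M,M]$.

## 3 Main results

The first theorem gives the parametric rate for smooth functionals of the latent distribution. Examples are the correlation of $Z_1$ and $Z_2$ and all their mixed moments.

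**Theorem 1.** *The $d_1$-estimate over $\Theta$ satisfies*
$$\sup_{\theta\in\Theta}\ \mathbf E\sup_{\|g\|_{C^K(\mathbb R^2)}\le1}\Big|\int g\,d\nu_n-\int g\,d\nu\Big|\le\frac C{\sqrt n}.$$

In the next theorem the design may be discrete or singular.

**Theorem 2.** *For $p>0$, the $d_1$-estimate over $\Theta(p)$ satisfies*
$$\sup_{\theta\in\Theta(p)}\mathbf E\int|m_n-m|^2\,d\mu\le C\,n^{-\frac12\min\{1,\,p/K\}}.$$

Our main result concerns regular designs.

**Theorem 3.** *For $p>\beta+\frac12$, the $d_2$-estimate over $\Theta^*(p)$ satisfies*
$$\sup_{\theta\in\Theta^*(p)}\mathbf E\sup_{z\in I_\mu}|m_n(z)-m(z)|^2\le C\Big(\frac{\log n}n\Big)^{\frac{2p}{2p+2\beta+1}}.$$

The matching lower bounds hold even if the scales and the errors are known.

**Theorem 4.** *Let $p>0$, and let $L$ be sufficiently large, depending on $\beta$. There is a density $f$ with the following property. Take suprema only over models with $f_1=\dots=f_6=f$, and let $m_n$ be any estimate based on the untransformed sample $V_1,\dots,V_n$. Then, for large $n$,*

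$$\sup_{\Theta(p)}\mathbf E\int|m_n-m|^2d\mu\ge c\,n^{-1/2},\tag{4}$$

$$\sup_{\Theta^*(p)}\mathbf E\sup_{I_\mu}|m_n-m|^2\ge c\Big(\frac{\log n}n\Big)^{\frac{2p}{2p+2\beta+1}},\qquad \sup_{\Theta^*(p)}\mathbf E\int|m_n-m|^2d\mu\ge c\,n^{-\frac{2p}{2p+2\beta+1}}.\tag{5}$$

The last theorem allows normal errors, unbounded latent variables and nonsmooth $m$.

**Theorem 5.** *Assume A1) for some $L$. Suppose that $\mathbf E|Z_r|^{2+\gamma}<\infty$ and $\mathbf Ee^{\gamma|\epsilon_j|}<\infty$ for some $\gamma>0$ and all $r,j$. Suppose also that the supports of $\epsilon_2$ and $\epsilon_5$ each contain a right half-line. Then*
$$\int|\bar m_n-m|^2\,d\mu\to0\qquad\text{almost surely.}$$

**Remark 1.** For large $L$, Theorem 3 gives the exact minimax rate in supremum norm, and the minimax $L_2$ rate up to a logarithmic factor. Theorem 2 gives the exact minimax $L_2$ rate for $p\ge K$. The lower bounds are proved within the linear factor model. For standardized latent variables and the stated classes, these results therefore also answer the question about rates in Remark 4 of Kohler, Müller and Walk (2014).

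**Remark 2.** Theorems 1 and 2 extend to rating scales. Suppose that the $\Lambda_j$ are only nondecreasing and that no value of any $X^{(j)}$ has probability above $\kappa$. Break ties at random. Then both theorems hold with $n^{-1/2}$ replaced by $n^{-1/2}+\kappa$. This is shown after their proof.

**Remark 3.** Some condition on the supports of the errors is necessary. If $Z_1$ takes three values whose distances exceed the ranges of the errors, then the ranks do not determine the ratio of these distances.

**Remark 4.** We have not optimized $K$. The estimates (2) use the constants of the class, and we do not give an efficient algorithm for them. We do not determine the optimal rates over $\Theta^*(p)$ for $p\le\beta+1/2$, over $\Theta(p)$ for $p<K$, or when all errors are normal.

## 4 Proofs

Let $\theta$ be the true model, put $P=P_\theta$, and let $P_n$ be the empirical distribution of $V_1,\dots,V_n$. Boxes form a class of VC dimension 12. Hence

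$$\mathbf E\,d_1(P_n,P)\le Cn^{-1/2},\qquad \mathbf P\{d_2(P_n,P)>t\}\le8(2n+1)^{12}e^{-nt^2/4}.\tag{6}$$

For the first bound see Devroye and Lugosi (2001, Chapters 3 and 4). The second follows from the two relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1), because $|\sqrt x-\sqrt y|\le|x-y|/\sqrt{\max\{x,y\}}$.

We compare $\theta$ with a second model $\tilde\theta$, whose components carry a tilde. Let $H=(H_1,\dots,H_6)$ act coordinatewise by increasing homeomorphisms of $\mathbb R$. Put $\tilde V=H(V)$ and $\tilde P(R)=P_{\tilde\theta}(H(R))$. Thus $V$ follows $\theta$ under $P$, while $\tilde V$ follows $\tilde\theta$ under $\tilde P$. The expectations $\mathbf E$ and $\tilde{\mathbf E}$ are taken on spaces which also carry the respective latent variables and errors.

For $0<\tau\le1$ put $\omega(I)=\min\{1,|I|+\tau\}^{1/2}$. We work under the condition that all boxes $R=I_1\times\dots\times I_6$ satisfy

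$$P(R)\le C\,\omega(H_1(I_1))\,\omega(I_3),\qquad|\tilde P(R)-P(R)|\le\eta\,\omega(H_1(I_1))\,\omega(I_3).\tag{7}$$

**Lemma 1.** *(a) If $\theta\in\Theta'$ and $\tilde\theta$ is the $d_i$-estimate over $\Theta'$, then $H$ can be chosen so that $d_i(\tilde P,P)\le2d_i(P_n,P)+1/n$.*

*(b) Let $\theta,\tilde\theta\in\Theta$. Then (7) holds with $\tau=1$ and any $\eta\ge d_1(\tilde P,P)$. If $d_2(\tilde P,P)\le\delta$ with $0<\delta\le1$, it also holds with $\tau=\delta$ and $\eta=C\delta$.*

**Proof.** (a) Let $v$ be the sample selected in (2). By linear interpolation, choose $H$ with $H(V_k)=v_k$ for all $k$. Since $H$ permutes the boxes, $d_i(\tilde P,P_n)=d_i(P_{\tilde\theta},P_v)$. This is at most $d_i(P,P_n)+1/n$, because $V_1,\dots,V_n$ is itself compatible. Now use the triangle inequality.

(b) The first assertion is immediate. For the second,
$$P(V^{(1)}\in I_1)\le2\tilde P(V^{(1)}\in I_1)+2\delta^2\le2L|H_1(I_1)|+2\delta^2.$$
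Independence of $\epsilon_3$ gives $P(R)\le P(V^{(1)}\in I_1)\min\{1,L|I_3|\}$. So $P(R)\le C\Omega^2$, where $\Omega=\omega(H_1(I_1))\,\omega(I_3)\in[\delta,1]$. Finally,
$$|\tilde P(R)-P(R)|\le\delta\big(2\sqrt{P(R)}+\delta\big)\le C\delta\Omega.\qquad\square$$

Lemmas 2 to 5 are deterministic. In them we assume $\theta,\tilde\theta\in\Theta$ and (7). Functions may be complex-valued.

Let $u=\sum_{k\ge0}\Delta_ku$ be a Littlewood–Paley decomposition, with the spectrum of $\Delta_ku$ contained in $[-2^{k+1},2^{k+1}]$. Let
$$\|u\|_s=\sum_k2^{ks}\|\Delta_ku\|_{L_1}$$
be the norm of the Besov space $B^s_{1,1}(\mathbb R)$. We need two standard facts for $0<s<r$:

$$\|wu\|_s\le C\|w\|_{C^r}\|u\|_s,\tag{8}$$

$$\|v((\cdot-y)/\ell)\|_s\le C\ell^{1-s}\|v\|_{C^r}\qquad(\operatorname{supp}v\subset[-4,4],\ 0<\ell\le2B+4).\tag{9}$$

The first is the pointwise multiplier theorem. The second follows by scaling from the characterization of $\|\cdot\|_s$ by differences. See Triebel (1983, Sections 2.8.2 and 2.5.12). Put

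$$[u]_\tau=\|u\|_{\beta+1/2}+\tau^{1/2}\|u\|_{\beta+1}.$$

Fix $\zeta\in C^\infty$ with $1_{[-2,2]}\le\zeta\le1_{[-4,4]}$.

**Lemma 2.** *Let the characteristic function $\varphi$ of $\epsilon$ satisfy A3), and let $\|u\|_{\beta+1}<\infty$. Then*
$$u^\varphi(x)=\frac1{2\pi}\int e^{itx}\frac{\hat u(t)}{\varphi(t)}\,dt$$
*satisfies $\mathbf Eu^\varphi(z+\epsilon)=u(z)$ and $\|u^\varphi\|_\infty\le C\|u\|_{\beta+1}$. Moreover, $u^\varphi=\int1_I\,\sigma(dI)$ for a finite complex measure $\sigma$ on intervals with $\int\omega\,d|\sigma|\le C[u]_\tau$.*

**Proof.** Bounding the Fourier transform of each $\Delta_ku$ by its $L_1$ norm gives

$$\int|\hat u(t)|(1+|t|)^\beta dt\le C\|u\|_{\beta+1}.\tag{10}$$

This and Fubini's theorem prove the first two assertions.

Write $g_k=(\Delta_ku)^\varphi=\kappa_k*\Delta_ku$, where $\hat\kappa_k(t)=\zeta(2^{-k}t)/\varphi(t)$. The Cauchy–Schwarz inequality, Plancherel's theorem and A3) yield
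$$\|\kappa_k\|_{L_1}\le C\|\hat\kappa_k\|_{L_2}^{1/2}\|\hat\kappa_k'\|_{L_2}^{1/2}\le C2^{k\beta}.$$
Bernstein's inequality gives $\|g_k'\|_{L_1}\le C2^k\|g_k\|_{L_1}$. With $x_i=i2^{-k}$ we have
$$g_k=\sum_{i\in\mathbb Z}\Big(g_k(x_i)1_{(x_i,x_{i+1}]}+\int_{x_i}^{x_{i+1}}g_k'(y)1_{(y,x_{i+1}]}\,dy\Big).$$
The total mass of this representation is at most
$$2^k\|g_k\|_{L_1}+2\|g_k'\|_{L_1}\le C2^{k(\beta+1)}\|\Delta_ku\|_{L_1}.$$
Its intervals satisfy $\omega(I)\le2^{-k/2}+\tau^{1/2}$. Summing over $k$ completes the proof. $\square$

We now construct the coupling. Put $A=B+2$ and $J=[-B-1,B+1]$. Fix $\chi\in C^\infty$ with support in $J$ and $\chi=1$ on $[-B-\frac12,B+\frac12]$. A *product* is a function

$$\Phi(a_1,z_1,a_2,z_2)=u_1(a_1)\,b_1(z_1)\,u_2(a_2)\,b_2(z_2)$$

whose factors have support in $J$ and finite norm $\|\cdot\|_{\beta+1}$. The variable $a_r$ will represent $\tilde Z_r$, and $z_r$ will represent $Z_r$. Define

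$$U_\Phi=u_1^{\tilde\varphi_1}(\tilde V^{(1)})\;b_1^{\varphi_3}(V^{(3)})\;u_2^{\tilde\varphi_4}(\tilde V^{(4)})\;b_2^{\varphi_6}(V^{(6)}),$$

$$\Pi(\Phi)=\mathbf EU_\Phi,\qquad N(\Phi)=[u_1]_\tau[b_1]_\tau[u_2]_1[b_2]_1 .$$

We abbreviate the four random factors as $u_1^\sharp,b_1^\flat,u_2^\sharp,b_2^\flat$. Integrating out one error at a time gives two rules.

- Under $\mathbf E$, we may replace $b_r^\flat$ by $b_r(Z_r)$. In particular, this factor may be inserted or deleted if $b_r=\chi$.
- Under $\tilde{\mathbf E}$, we may replace $u_r^\sharp$ by $u_r(\tilde Z_r)$. This factor may be inserted or deleted if $u_r=\chi$.

Let $S$ be the sure event or an event $\{V^{(j)}\le x\}$ with $j\in\{2,5\}$. Inserting the interval representations of Lemma 2 into (7) gives

$$|\Pi(\Phi)|\le CN(\Phi),\qquad|\mathbf E\,U_\Phi1_S-\tilde{\mathbf E}\,U_\Phi1_S|\le C\eta N(\Phi).\tag{11}$$

Since $\omega(\mathbb R)=1$, the second bound remains true when any factors are omitted from both $U_\Phi$ and $N(\Phi)$.

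Division of the four-dimensional Fourier transform by $\tilde\varphi_1\otimes\varphi_3\otimes\tilde\varphi_4\otimes\varphi_6$ extends $\Pi$ to a bounded linear functional on the space $\mathcal W$ with norm $\int|\hat\Phi(t)|\prod_i(1+|t_i|)^\beta dt$. By (10), this space contains all products.

Call $w$ a *multiplier* if it depends on at most three of the four variables and $\|w\|:=\|w\|_{C^{K-1}([-A,A]^4)}$ is finite. Call a multiplier $G$ *negligible* if
$$|\Pi(G\Phi)|\le C\eta N(\Phi)\qquad\text{for all products }\Phi.$$
Let $\Phi_0=\chi\otimes\chi\otimes\chi\otimes\chi$.

**Lemma 3.** *(a) If $w$ is a multiplier, $G$ is negligible and $\Phi$ is a product, then*
$$|\Pi(w\Phi)|\le C\|w\|N(\Phi),\qquad|\Pi(Gw\Phi)|\le C\eta\|w\|N(\Phi).$$

*(b) The marginals of $\Pi$ satisfy*
$$\Pi(u_1\otimes\chi\otimes u_2\otimes\chi)=\int u_1\otimes u_2\,d\tilde\nu+O(\eta[u_1]_\tau[u_2]_1),$$
$$\Pi(\chi\otimes b_1\otimes\chi\otimes b_2)=\int b_1\otimes b_2\,d\nu+O(\eta[b_1]_\tau[b_2]_1).$$

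*(c) For $g\in C^{K-1}([-A,A]^2)$,*
$$\Pi(g(a_1,a_2)\Phi_0)=\int g\,d\tilde\nu+O(\eta\|g\|),\qquad\Pi(g(z_1,z_2)\Phi_0)=\int g\,d\nu+O(\eta\|g\|).$$

**Proof.** (a) In each variable on which $w$ depends, multiply by a smooth cutoff which equals one on $J$ and has support in $(-A,A)$. Expand the result in a Fourier series $\sum_kc_ke_k$ of period $2A$. Then $|c_k|\le C\|w\|(1+|k|)^{-3q-4}$, and $k$ has at most three components.

Each $e_k\Phi$ is a product, and $N(e_k\Phi)\le C(1+|k|)^{3q}N(\Phi)$ by (8). Hence
$$w\Phi=\sum_kc_ke_k\Phi,\qquad\sum_k|c_k|N(e_k\Phi)\le C\|w\|N(\Phi).$$
The series converges in $\mathcal W$. It still does so after multiplication by $G$, because the Fourier series of a multiplier acts boundedly on $\mathcal W$. Both bounds follow term by term.

(b) By the two rules and (11), the first expression is
$$\mathbf Eu_1^\sharp u_2^\sharp=\tilde{\mathbf E}\,u_1(\tilde Z_1)u_2(\tilde Z_2)+O(\eta[u_1]_\tau[u_2]_1).$$
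For the second, pass from $\mathbf E$ to $\tilde{\mathbf E}$ by (11), delete the two factors $\chi^\sharp$, and pass back to $\mathbf E$.

(c) Expand $g$ as in (a) and apply (b) to each term. $\square$

The next lemma is the central step.

**Lemma 4.** *The functions $a_1-z_1$ and $a_2-z_2$ are negligible.*

**Proof.** We treat $(a,z)=(a_1,z_1)$, using the second indicator. The argument for $(a_2,z_2)$ is the same with the fifth. By Lemma 3(a) we may assume that $\eta$ is smaller than a suitable constant. Let $F$ and $\tilde F$ be the distribution functions of $\epsilon_2$ and $\tilde\epsilon_2$, and put $Q=\tilde F^{-1}\circ F$.

*Step 1: choice of a window.* We find a constant $x_0$ such that, with $\mathcal X=[x_0-2A,\,x_0+2A+1]$,

$$x-z,\quad H_2(x)-a,\quad Q(x-z)\ \in[1,C]\qquad(x\in\mathcal X,\ |a|\le A,\ |z|\le A).\tag{12}$$

By A4), for $t\ge1$ both $1-F(t)$ and $1-\tilde F(t)$ lie between $e^{-L(t+1)^2}$ and $L/t$. By A2) and (7),
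$$1-\tilde F(H_2(x)+B)\le1-F(x-B)+\eta,$$
$$1-\tilde F(H_2(x)-B)\ge1-F(x+B)-\eta .$$
Put $c_0=e^{-L(2A+2)^2}$, so that $c_0\le1-\tilde F(2A+1)$, and put $x_0=3A+4L/c_0$. For $x\in\mathcal X$ and $|z|\le A$ we then have $c_1\le1-F(x-z)\le c_0/4$, with a constant $c_1>0$. For $\eta\le c_1/2$ it follows that
$$2A+1\le Q(x-z)\le L/c_1,\qquad A+1\le H_2(x)\le B+2L/c_1 .$$
This proves (12). By A4) and the inverse function theorem, the first $K+1$ derivatives of $Q$ are bounded by a constant at these points $x-z$.

*Step 2: a linear relation.* For $x\in\mathcal X$ consider
$$G_x(a,z)=\tilde F(H_2(x)-a)-F(x-z).$$
Let $\Phi$ be a product and $S=\{V^{(2)}\le x\}$. The first rule gives $\Pi(F(x-z)\Phi)=\mathbf EU_\Phi1_S$.

The function $\Phi'=\tilde F(H_2(x)-a)\Phi$ is a product with $N(\Phi')\le CN(\Phi)$. Since $S=\{\tilde V^{(2)}\le H_2(x)\}$, the second rule gives $\tilde{\mathbf E}U_{\Phi'}=\tilde{\mathbf E}U_\Phi1_S$. Two applications of (11) now show that $G_x$ is negligible, uniformly in $x$.

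Put $E_x(a,z)=H_2(x)-a-Q(x-z)$. Since $F=\tilde F\circ Q$,
$$G_x=E_x\cdot\int_0^1\tilde f_2\big(t(H_2(x)-a)+(1-t)Q(x-z)\big)\,dt .$$
By (12) and A4), the reciprocal of the integral is a multiplier of bounded norm. So $E_x$ is negligible.

Define the increasing function $\psi(z)=H_2(x_0)-Q(x_0-z)$. Then both
$$a-\psi(z)=-E_{x_0}\qquad\text{and}\qquad\gamma_x(z):=H_2(x)-Q(x-z)-\psi(z)=E_x-E_{x_0}$$
are negligible. Lemma 3(a) and (c) imply, for multipliers $w=w(z)$,

$$\Big|\int\gamma_xw\,d\mu\Big|\le C\eta\|w\|\qquad(x\in\mathcal X).\tag{13}$$

*Step 3: replacing $\psi$ by an affine function.* Take $y_0,y_1,y_2\in[-A,A]$, with indices modulo 3, and $s\in[x_0,x_0+1]$. Then

$$\sum_i\psi(y_i)(y_{i+1}-y_{i-1})=-\sum_i\int_{s+y_i+y_{i-1}}^{s+y_i+y_{i+1}}\gamma_x(y_i)\,dx.\tag{14}$$

Indeed, the three oriented integrals of $H_2$ cancel. So do the three integrals of $Q$, which after substitution run from $s+y_{i-1}$ to $s+y_{i+1}$.

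Average (14) over $s$ with respect to a distribution on $[x_0,x_0+1]$ whose distribution function $\Gamma$ is in $C^\infty$. The right-hand side becomes
$$-\sum_i\int_{\mathcal X}\gamma_x(y_i)\,\big[\Gamma(x-y_i-y_{i-1})-\Gamma(x-y_i-y_{i+1})\big]\,dx.$$
Now set $y_0=z$, multiply by $y_1$, and integrate with respect to $\mu(dy_1)\mu(dy_2)$. Since $\mu$ is standardized, the left-hand side becomes
$$\psi(z)-\rho z-\xi,\qquad\text{where }\ \rho=\int y\psi(y)\,\mu(dy),\quad\xi=\int\psi\,d\mu .$$
Both $\rho$ and $\xi$ are bounded. Also $\rho\ge0$, because $\psi$ increases.

On the right-hand side, the term $i=0$ has the form $\int_{\mathcal X}\gamma_x(z)w_x(z)\,dx$ with $\|w_x\|\le C$. It is negligible by Lemma 3(a). In the terms $i=1,2$, the variable $z$ occurs only inside $\Gamma$. By (13), these terms and their first $K$ derivatives in $z$ are $O(\eta)$. They are therefore negligible by the first bound of Lemma 3(a).

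Together with Step 2, this shows that $a-\rho z-\xi$ is negligible.

*Step 4: normalization.* Apply $\Pi$ to $(a-\rho z-\xi)\Phi_0$. Lemma 3(c) gives $\xi=O(\eta)$. Next apply $\Pi$ to
$$(a-\rho z-\xi)(a+\rho z+\xi)\Phi_0=\big(a^2-(\rho z+\xi)^2\big)\Phi_0 .$$
This gives $1-\rho^2-\xi^2=O(\eta)$. As $\rho\ge0$, we obtain $\rho=1+O(\eta)$. Hence $a-z$ is negligible. $\square$

For Theorem 3 we need a local consequence. An *$h$-bump with centre $y$* is a function $v((\cdot-y)/h)$ supported in $J$, where $v\in C^\infty$ has support in $[-1,1]$ and $\|v^{(j)}\|_\infty\le C_j$ for all $j$.

**Lemma 5.** *Let $p>\beta+\frac12$ and $\theta,\tilde\theta\in\Theta^*(p)$. Let $0<h\le\frac12$ and $\delta=h^{p+\beta+1/2}$, and assume (7) with $\tau=\delta$ and $\eta=C\delta$. Then every $h$-bump $b$ with centre $z_0\in[-B,B]$ satisfies*
$$\Big|\int(\tilde m-m)\,b\,d\mu\Big|\le Ch^{p+1}.$$

**Proof.** Write $\approx$ for equality up to $O(h^{p+1})$. By (9) and $\delta\le h$, every $h$-bump satisfies
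$$\eta[b]_\delta\le C\delta h^{1/2-\beta}=Ch^{p+1}.$$
Convolving $\tilde m$ with a smooth kernel of sufficiently high order and bandwidth $\delta$ gives a function $g$ with
$$\|g-\tilde m\|_\infty\le C\delta^p,\qquad\|g\|_{C^p}\le C,\qquad\|g\|_{C^{p+1/2}}\le C\delta^{-1/2}.$$
By (8), $[\chi g]_\delta\le C$. For a function $\Psi$ of $(a,z)=(a_1,z_1)$, put $\Pi_1(\Psi)=\Pi(\Psi\otimes\chi\otimes\chi)$.

*Step 1: the response.* Let $\iota(x)=x\chi(x)$. Lemmas 3(b) and 4 give
$$\int mb\,d\mu\approx\Pi(\chi\otimes b\otimes\chi\otimes\iota)\approx\Pi(\chi\otimes b\otimes\iota\otimes\chi).$$
Delete the last factor, pass to $\tilde{\mathbf E}$ by (11), and use the second rule. Under $\tilde P$, the variable $V^{(3)}$ is a function of $\tilde Z_1+\tilde\epsilon_3$. Therefore
$$\int mb\,d\mu\approx\tilde{\mathbf E}\,\tilde Z_2\,b^\flat=\tilde{\mathbf E}\,\tilde m(\tilde Z_1)\,b^\flat\approx\tilde{\mathbf E}\,g(\tilde Z_1)\,b^\flat .$$
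The last step uses $|b^\flat|\le Ch^{-\beta}$ and $\delta^p\le\delta^{3/2}\le\delta h^{1/2}$. Applying the rules and (11) in the reverse order yields

$$\int mb\,d\mu\approx\Pi_1(\chi g\otimes b).\tag{15}$$

*Step 2: the Taylor polynomial.* Write $g=T+r$, where $T$ is the Taylor polynomial of $g$ at $z_0$ of degree $\lceil p\rceil-1$. The difference $T(a)-T(z)$ is $a-z$ times a polynomial with bounded coefficients. By Lemmas 3 and 4, and since the density of $\mu$ is bounded,
$$\Pi_1(\chi T\otimes b)\approx\Pi_1(\chi\otimes Tb)\approx\int Tb\,d\mu\approx\int\tilde mb\,d\mu .$$
In view of (15), it remains to show that $\Pi_1(\chi r\otimes b)\approx0$.

*Step 3: decomposition of the remainder.* Put $\zeta_\ell=\zeta((\cdot-z_0)/\ell)$ and
$$r_h=\chi r\zeta_h,\qquad r_\ell=\chi r(\zeta_\ell-\zeta_{\ell/2})\quad(\ell=2h,4h,\dots).$$
Then $\chi r=\sum_\ell r_\ell$, and only terms with $\ell\le2A$ are nonzero.

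By Taylor's theorem, the function $y\mapsto r_\ell(z_0+\ell y)$ has $C^p$ norm $O(\ell^p)$. Its $C^{p+1/2}$ norm is $O(\ell^p+\ell^{p+1/2}\delta^{-1/2})$. Since $\ell\ge\delta$, (9) gives
$$[r_\ell]_\delta\le C\ell^{p+1/2-\beta}.$$
If $r_\ell$ is multiplied by $e^{i\lambda a/\ell}$, this bound grows by at most a fixed power of $1+|\lambda|$. The same is true for an $h$-bump multiplied by $e^{i\lambda z/h}$.

Let $b_*$ be an $h$-bump with centre $y$. Suppose that, for all $i$ and $j$,
$$|\partial_a^i\partial_z^jw|\le C_{ij}\,M\ell^{-i}h^{-j}\qquad\text{on }\{|a-z_0|\le5\ell,\ |z-y|\le2h\}.$$
Cut off $w$ and expand it in a Fourier series on this rectangle. The coefficients, divided by $M$, decay faster than every power, uniformly in $\ell$ and $h$. Applying Lemma 4 to each term gives

$$\big|\Pi_1\big((a-z)\,w(a,z)\,r_\ell(a)\,b_*(z)\big)\big|\le CM\ell^{p+1/2-\beta}h^{p+1}.\tag{16}$$

*Step 4: summation.* For $\ell\ge2h$ we have $|a-z|\ge\ell/2$ on the support of $r_\ell\otimes b$. Apply (16) with
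$$w(a,z)=\frac{1-\zeta(8(a-z)/\ell)}{a-z},\qquad M=\frac1\ell .$$
These terms contribute at most $Ch^{p+1}\sum_\ell\ell^{p-\beta-1/2}\le Ch^{p+1}$.

For $\ell=h$, put $w(a,z)=(b(a)-b(z))/(a-z)$. Since $\chi b=b$,
$$r_h(a)b(z)=r_h(a)b(a)\chi(z)-(a-z)\,w(a,z)\,r_h(a)\chi(z).$$
By Lemma 3(b), the first term contributes $\int r_hb\,d\tilde\mu+O(\delta h^{p+1/2-\beta})$. This is $O(h^{p+1})$, because the density of $\tilde\mu$ is bounded.

In the second term, use a partition of unity to write $\chi$ as a sum of $h$-bumps with centres $z_0+kh$, where $|k|\le C/h$. For the $k$th bump, (16) applies with $M=1/(h(1+|k|))$. For $|k|\le10$ this follows from $w=\int_0^1b'(z+t(a-z))\,dt$, and otherwise from $w=b(a)/(a-z)$. The total contribution is at most
$$Ch^{p+1}\,h^{p-\beta-1/2}\log(1/h)\le Ch^{p+1}.\qquad\square$$

The last lemma is the form of identification needed for Theorem 5. Its first part is a variant of the argument of Kotlarski (1967).

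**Lemma 6.** *Let $\theta$ satisfy the assumptions of Theorem 5, and let $\tilde\theta\in\bigcup_k\Theta_k$. If $P_\theta$ and $P_{\tilde\theta}$ have the same copula, then $\tilde\nu=\nu$.*

**Proof.** Here let $H_j$ be the distribution function of $V^{(j)}$ under $\theta$, followed by its left-continuous quantile function under $\tilde\theta$. Then $\tilde V=H(V)$ has distribution $P_{\tilde\theta}$. All marginals are continuous, so $V^{(3)}$ is almost surely a function of $\tilde V^{(3)}$. The factor structure of $\tilde\theta$ therefore gives
$$\tilde\varphi_2(s+t)\,\mathbf Ee^{is\tilde V^{(1)}+it\tilde V^{(2)}+iuV^{(3)}}=\tilde\varphi_1(s)\tilde\varphi_2(t)\,\mathbf Ee^{i(s+t)\tilde V^{(2)}+iuV^{(3)}} .$$
Let $\alpha_{j,z}$ be the characteristic function of $H_j(z+\epsilon_j)$. Condition on $Z_1$ and cancel $\varphi_3(u)$, which is analytic and thus has isolated zeros. Uniqueness of Fourier transforms yields, for $\mu$-almost all $z$,
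$$\tilde\varphi_2(s+t)\,\alpha_{1,z}(s)\,\alpha_{2,z}(t)=\tilde\varphi_1(s)\,\tilde\varphi_2(t)\,\alpha_{2,z}(s+t).$$
This holds first for rational $s,t$, and then for all $s,t$ by continuity.

Setting $t=0$ shows that $\alpha_{1,z}/\tilde\varphi_1=\alpha_{2,z}/\tilde\varphi_2$ near zero. This ratio is then continuous, Hermitian and locally multiplicative, so it equals $e^{it\psi(z)}$ for some real $\psi(z)$. A distribution with an exponential moment is determined by its characteristic function near zero. Hence $H_2(z+\epsilon_2)-\psi(z)$ has the distribution of $\tilde\epsilon_2$.

Two nondecreasing functions of $\epsilon_2$ with the same distribution agree almost surely. Take $z>z'$ outside the exceptional set. Left continuity and the support assumption give
$$H_2(x+z-z')=H_2(x)+\psi(z)-\psi(z')\qquad\text{for all large }x.$$
By monotonicity,
$$\frac{\psi(z)-\psi(z')}{z-z'}=\lim_{x\to\infty}\frac{H_2(x)}x .$$
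Thus $\psi(z)=\rho_1z+\xi_1$ almost everywhere, with $\rho_1\ge0$. The second triple of indicators gives $\rho_2\ge0$ and $\xi_2$ in the same way.

The distribution of $(\tilde V^{(2)},\tilde V^{(5)})$ is consequently that of $(\rho_1Z_1+\xi_1,\rho_2Z_2+\xi_2)$ convolved with $\tilde f_2\otimes\tilde f_5$. It is also $\tilde\nu$ convolved with $\tilde f_2\otimes\tilde f_5$. We may cancel the characteristic function of this density, which is nonzero on a dense set. Standardization then forces $\rho_r=1$ and $\xi_r=0$. $\square$

**Proof of Theorems 1 and 2.** Let $\tilde\theta$ be the estimate. By Lemma 1, condition (7) holds with $\tau=1$ and $\eta=\min\{1,2d_1(P_n,P)+1/n\}$. By (6), $\mathbf E\eta\le Cn^{-1/2}$.

For $g\in C^K(\mathbb R^2)$, divided differences give
$$g(a_1,a_2)-g(z_1,z_2)=(a_1-z_1)\,w_1(a_1,z_1,a_2)+(a_2-z_2)\,w_2(z_1,a_2,z_2),$$
with $\|w_r\|\le C\|g\|_{C^K}$. Multiply by $\Phi_0$ and apply $\Pi$. Lemmas 3 and 4 yield

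$$\Big|\int g\,d\tilde\nu-\int g\,d\nu\Big|\le C\eta\|g\|_{C^K}.\tag{17}$$

This proves Theorem 1.

For Theorem 2 take
$$g(z_1,z_2)=\big(\tilde m(z_1)-m(z_1)\big)\big(\tilde m(z_1)-z_2\chi(z_2)\big).$$
Then $\int g\,d\tilde\nu=0$, $\int g\,d\nu=\int|\tilde m-m|^2d\mu$ and $\|g\|_{C^p}\le C$. If $p\ge K$, apply (17) directly.

If $p<K$, smooth $g$ with a kernel of high order and bandwidth $s=\eta^{1/K}$. The approximation error is $O(s^p)$, and the smoothed function has $C^K$ norm $O(s^{p-K})$. By (17), the $L_2$ error is at most $C\eta^{p/K}$. Jensen's inequality completes the proof. $\square$

**Proof of Remark 2.** Let $G_j$ be the distribution function of $V^{(j)}$. Given $X$, draw independent variables $U_j$, uniformly between $\mathbf P\{X^{(j)}<x\}$ and $\mathbf P\{X^{(j)}\le x\}$, evaluated at $x=X^{(j)}$. Put $V^\circ=(G_j^{-1}(U_j))_{j\le6}$. The ranks after random tie-breaking are those of a sample of $V^\circ$.

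Since $|U_j-G_j(V^{(j)})|\le\kappa$, the distribution of $V^\circ$ is within $24\kappa$ of $P$ in $d_1$. Lemma 1(a) holds with the empirical distribution of the $V^\circ_k$ in place of $P_n$. The preceding proof therefore applies with $\mathbf E\eta\le C(n^{-1/2}+\kappa)$. $\square$

**Proof of Theorem 3.** We may assume that $n$ is large. Put $\delta=17\sqrt{\log n/n}$ and $h=\delta^{1/(p+\beta+1/2)}$. By (6) and Lemma 1, the assumptions of Lemma 5 hold for the estimate $\tilde\theta$ outside an event of probability $O(1/n)$. On the exceptional event we use $|\tilde m-m|\le2L$.

Otherwise fix $z_0\in I_\mu$. Let $T$ be the Taylor polynomial of $\tilde m-m$ at $z_0$ of degree $\lceil p\rceil-1$, and put $s=\max_{|z-z_0|\le h}|T(z)|$. If $s>0$, then
$$b(z)=s^{-1}T(z)\,\zeta(4(z-z_0)/h)$$
is an $h$-bump. Since $Z_1$ has variance one, $|I_\mu|\ge2$. So $I_\mu$ contains an interval of length $h/2$ with endpoint $z_0$. The density bounds, equivalence of norms on polynomials of bounded degree, and Lemma 5 give
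$$c\,s\,h\le\int Tb\,d\mu\le\Big|\int(\tilde m-m)b\,d\mu\Big|+Ch^{p+1}\le Ch^{p+1}.$$
Hence $|\tilde m(z_0)-m(z_0)|\le s\le Ch^p$, simultaneously for all $z_0\in I_\mu$. This is the asserted rate. $\square$

**Proof of Theorem 4.** Let $f$ be the equal mixture of the gamma density with shape $\beta$ and scale one and its convolution with $\frac12e^{-|x|}$. Its characteristic function is
$$\varphi(t)=(1-it)^{-\beta}\,\frac{2+t^2}{2+2t^2},$$
and $ce^{-|x|}\le f(x)\le Ce^{-3|x|/4}$. If $y$ denotes the convolution, then $y-y''$ is the gamma density, so every derivative of $f$ is bounded on $[1,\infty)$. Thus $f$ meets the conditions in A1), A3) and A4) when $L$ is large.

Let $Z_2\in\{-1,1\}$ have conditional mean $m(Z_1)$, where $|m|\le\frac12$ and $\int m\,d\mu=0$. Then $Z_2$ is standardized. We may reveal $Z_2$ to the statistician, after which the last three indicators carry no further information. Put
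$$p_g(v)=\int g(z)\prod_{j=1}^3f(v_j-z)\,\mu(dz).$$
An observation $(v,y)\in\mathbb R^3\times\{-1,1\}$ has density $(p_1(v)+y\,p_m(v))/2\ge p_1(v)/4$. For two such regression functions with the same design, the $\chi^2$ divergence of one observation is therefore at most

$$C\int p_{m-m'}(v)^2\,e^{|v_1|+|v_2|+|v_3|}\,dv.\tag{18}$$

To prove (4), let $\mu$ put mass $w=c\,n^{-1/2}$ at each of $\pm2$, and mass $\frac12-w$ at each of $\pm s$, where $s^2=(1-8w)/(1-2w)\le1$. Take a fixed, sufficiently small, smooth odd function $m_0$ which vanishes on $[-1,1]$ but not at 2. For the pair $\pm m_0$, the bound (18) is $O(w^2)$, while the squared $L_2(\mu)$ distance is $8w\,m_0(2)^2$. The two-point bound (Tsybakov (2009), Theorem 2.2) gives (4).

To prove (5), let $\mu$ be uniform on $[-\sqrt3,\sqrt3]$. Take a nonzero $g_0\in C_c^\infty(-1,1)$ whose moments of orders $0,\dots,q$ vanish. For a small constant $\kappa$, choose $M\asymp1/h$ functions
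$$g_k(z)=\kappa h^pg_0((z-y_k)/h)$$
with disjoint supports in $[-1,1]$. All sums of subfamilies are admissible regression functions. For $|\operatorname{Im}\lambda|\le\frac32$,
$$\Big|\int g_k(z)e^{i\lambda z}dz\Big|\le C\kappa h^{p+1}\min\{|h\lambda|,|h\lambda|^{-1}\}^q .$$

In (18), use $e^{|x|}\le e^x+e^{-x}$ and Plancherel's theorem. We have $|\varphi(t\pm i/2)|\le C(1+|t|)^{-\beta}$. Also, the threefold convolution of $(1+|t|)^{-2\beta}$ is $O((1+|t|)^{-2\beta})$. For $m-m'=g_k$, the expression (18) is consequently at most
$$C\kappa^2h^{2p+2}\int\min\Big\{h(1+|t|),\frac1{h(1+|t|)}\Big\}^{2q}\frac{dt}{(1+|t|)^{2\beta}}\le C\kappa^2h^{2p+2\beta+1}.$$

Take $h=(\log n/n)^{1/(2p+2\beta+1)}$. The hypotheses $0,g_1,\dots,g_M$ are separated by $ch^p$ in supremum norm. For $n$ observations, their Kullback–Leibler divergences from the first are at most $C\kappa^2\log n\le\frac1{10}\log M$. Theorem 2.5 of Tsybakov (2009) gives the first bound in (5).

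Finally take $h=n^{-1/(2p+2\beta+1)}$. Neighbouring vertices of the cube of all partial sums have bounded divergence for $n$ observations. Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives an $L_2$ risk of at least $cMh^{2p+1}$, which is the second bound. $\square$

**Proof of Theorem 5.** The classes $\Theta_k$ increase, and their union contains $\theta$. Each is compact under weak convergence of the seven component distributions; standardization is preserved by uniform integrability. On $\Theta_k$, the latent distribution is continuous in $W_1$. The copula is continuous as well, since all marginals are continuous.

Let $k_0$ be the least $k$ such that $\Theta_k$ contains a model $\theta_0$ with the true copula. By Lemma 6, its latent distribution is $\nu$. By (6) and the Borel–Cantelli lemma, almost surely $d_1(P_n,P)\le n^{-1/3}$ for all large $n$. Applying the quantile maps from the proof of Lemma 6 to $V_1,\dots,V_n$ then shows that $\theta_0\in\mathcal A_{n,k_0}$.

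As in Lemma 1(a), every element of $\mathcal A_{n,k}$ has a rescaling $\tilde P$ with $d_1(\tilde P,P)\le2n^{-1/3}$. Copulas are 1-Lipschitz in each argument, so its copula is uniformly within $14n^{-1/3}$ of the true one. Compactness and Lemma 6 now imply that, almost surely, $k_n=k_0$ for large $n$ and
$$W_1(\bar\nu_n,\nu)\le D_n\to0 .$$

In particular, $M_n\to\infty$. The integrands in (3) have Lipschitz constants $O(M_n^2)$, and $M_n^2D_n\le D_n^{1/2}\to0$. For every fixed bounded Lipschitz function $g$, it follows that
$$\int|\bar m_n(z_1)-T_{M_n}z_2|^2d\nu\le\int|g(z_1)-T_{M_n}z_2|^2d\nu+o(1).$$
Moreover $T_{M_n}z_2\to z_2$ in $L_2(\nu)$. The triangle inequality and the orthogonality of $z_2-m(z_1)$ to functions of $z_1$ give
$$\limsup_{n\to\infty}\int|\bar m_n-m|^2d\mu\le\int|g-m|^2d\mu .$$
Bounded Lipschitz functions are dense in $L_2(\mu)$, which proves the theorem. $\square$

## References

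[1] Birman, M. Sh. and Solomyak, M. (2003). Double operator integrals in a Hilbert space. *Integral Equations and Operator Theory*, **47**, pp. 131–168.

[2] Bond, T. N. and Lang, K. (2013). The evolution of the black-white test score gap in grades K–3: the fragility of results. *Review of Economics and Statistics*, **95**, pp. 1468–1479.

[3] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, **9**, pp. 323–375.

[4] Capitao-Miniconi, J., Gassiat, E. and Lehéricy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

[5] Chiappori, P.-A., Komunjer, I. and Kristensen, D. (2015). Nonparametric identification and estimation of transformation models. *Journal of Econometrics*, **188**, pp. 22–39.

[6] Comte, F. and Kappus, J. (2015). Density deconvolution from repeated measurements without symmetry assumption on the errors. *Journal of Multivariate Analysis*, **140**, pp. 31–46.

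[7] Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Annals of Statistics*, **36**, pp. 665–685.

[8] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

[9] Evdokimov, K. (2011). Nonparametric identification of a nonlinear panel model with application to duration analysis with multiple spells. Working paper, Princeton University.

[10] Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics*, **21**, pp. 1900–1925.

[11] Grønneberg, S. and Irmer, J. P. (2024). Non-parametric regression among factor scores: motivation and diagnostics for nonlinear structural equation models. *Psychometrika*, doi:10.1007/s11336-024-09959-4.

[12] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

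[13] Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica*, **64**, pp. 103–137.

[14] Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, **76**, pp. 195–216.

[15] Kelava, A., Kohler, M., Krzyżak, A. and Schaffland, T. F. (2017). Nonparametric estimation of a latent variable model. *Journal of Multivariate Analysis*, **154**, pp. 112–134. First circulated as a preprint in 2012.

[16] Kohler, M., Müller, F. and Walk, H. (2014). Estimation of a regression function corresponding to latent variables. Preprint, Technische Universität Darmstadt.

[17] Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, **20**, pp. 69–76.

[18] Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis*, **65**, pp. 139–165.

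[19] Oh, D. H. and Patton, A. J. (2017). Modeling dependence in high dimensions with factor copulas. *Journal of Business & Economic Statistics*, **35**, pp. 139–154.

[20] Schennach, S. M. (2004). Nonparametric regression in the presence of measurement error. *Econometric Theory*, **20**, pp. 1046–1093.

[21] Triebel, H. (1983). *Theory of Function Spaces.* Birkhäuser, Basel.

[22] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
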